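\documentclass{llncs}
\usepackage{amsmath,amssymb}
\newcommand\ind[1]{\mathbf{1}_{#1}}
\newcommand\TV{\mathrm{TV}}

\begin{document}

\title{Linear Traffic Equations Bound the Error of Product Form
Approximations in Strongly Open Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Energy packet networks and G-networks generally lose their product form when
batteries and buffers are finite, but their non linear flow equations remain a
natural approximation. We bound the error of such approximations node by node.
We consider any stationary network with signals and bounded rates whose routing
is strongly open: a walker leaves it whatever output classes it follows. Each
node has a local defect, which measures its distance from quasi-reversibility.
We prove that the entropic error at a node is at most the traffic it would
receive if the defects were injected and routed like customers. This bound is
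attained for every transient routing matrix. For G-networks of single-class
queues with capacity $B$, including the sensor network of Fourneau and
Quessette, the flow equations then give every flow within
$O(\sqrt{\log B/B})$ at all loads. The error is exponentially small in $B$ when
all loads are bounded away from $1$. The constants depend on the routing only
through the local rates and the column sums of its Green matrix, and not on the
number of nodes.
\end{abstract}

\section{Introduction}

Energy Packet Networks \cite{GeMa15} represent a battery by a queue of energy
units, which are spent to move data. They belong to the family of G-networks
\cite{Gele91}, where one transition may change several queues. Fourneau and
Quessette \cite{FoQu26} recently treated a sensor network in which both ends of
a transmission spend energy. They obtain a product form when a non linear system
of flow equations has a solution with all loads below $1$. To look for this
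solution, they introduce a second system in which the loads are capped at $1$.

Their batteries and buffers are infinite, and a battery that harvests more than
it spends makes the chain unstable. A real battery is finite and is often
designed to be full. What do the flow equations say about such a network when
it has thousands of cells?

The same question arises throughout product form theory. Quasi-reversible nodes
can be solved in isolation and then connected \cite{Kell79,CMP99,Harr03}. Other
nodes are treated in the same way as an approximation \cite{Buch10,CaHa13}.
The main rigorous tool for the resulting error is the Markov reward approach
\cite{Dijk11}. It needs estimates of the bias terms of the whole chain, which
are found model by model. Signals make this difficult. In the model of
\cite{FoQu26}, one extra energy packet can alter three other queues, and each
of these differences can branch again. We know of no earlier bound for general
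networks with signals that holds at each node and does not grow with the size
of the network.

We prove such a bound for stationary networks with bounded rates and strongly
open routing (Definition \ref{open}). We attach to node $j$ a defect
$\epsilon_j$ and an error $g_j$. When the routing is given by one transient
matrix $P$, Theorem \ref{main} reads
\[
g \;\le\; \epsilon\,(I-P)^{-1}.
\]
The right-hand side solves Jackson's linear traffic equations with external
arrival rates $\epsilon$. We need no monotonicity, no light load and no
condition on the growth of the graph. Theorem \ref{markov} turns this into a
computable bound on the flows and distributions given by a decomposition.
Theorem \ref{finite} treats finite capacities. It shows that the capped system
of \cite{FoQu26} describes the finite network, even when queues are critical
or overloaded.

The proof starts from a relative entropy balance on a set of nodes, an idea
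that we take from Holley and Stroock \cite{HoSt77} (see \cite{MaTa25} for a
recent use with product measures). Their arguments are set on lattices, where
the boundary of a large set is small compared with its volume. Here we integrate
the balance over the level sets of the Green function of the routing, as in the
Lov\'asz extension of a set function \cite{Lova83}. A rearrangement inequality
then absorbs all the boundary terms. Relative entropy with respect to Poisson
streams was used for a single queue in \cite{AnVe96}, and our passage from
entropy to a Dirichlet form is that of Donsker and Varadhan \cite{DoVa75}.

Section 2 gives the model and the main theorem. Section 3 deals with
decompositions and Section 4 with finite capacities. Section 5 proves that a
plain iteration solves the capped equations. Section 6 applies the results, in
particular to the sensor network. The longer proofs are in the appendices.

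\section{The model}

The network has finitely many nodes. Node $j$ has a countable state space, a
finite set $C_j$ of input classes and a finite set $O_j$ of output classes.
\begin{itemize}
\item The whole system is a countable Markov chain $\xi$ in a stationary
regime. It determines the states of the nodes. It may also contain hidden
variables, such as the weather.
\item Signals of class $c$ arrive from outside with a bounded intensity
$\lambda_c(\xi)$.
\item A signal $c\in C_j$ that finds node $j$ in state $x$ moves it to a state
$y$ and is replaced by an output $d\in O_j$. We call $e=(c,x,d,y)$ an
\emph{event} of node $j$. The state of a node changes only through its own
events.
\item Given the past, the outcome $(d,y)$ has probability at most $A(e)$. One
may always take $A=1$. The node is a \emph{Markov node} if
$\sum_{d,y}A(c,x,d,y)=1$ for all $c,x$.
\item Independently of the past, an output $d$ at once becomes a signal $c$
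with probability $R_{dc}$. It leaves the network with probability
$1-\sum_cR_{dc}$.
\end{itemize}
A service clock is an external class, and an absorbed signal gives an output
whose row in $R$ is zero. Thus the model contains multiclass queues with
bounded rates, negative customers, triggers and Domino synchronizations
\cite{Four08}.

Put $R(d,k)=\sum_{c\in C_k}R_{dc}$. For a function $w$ on the nodes, put
$(Rw)_d=\sum_kR(d,k)w_k$.

\begin{definition}[Strongly open network]\label{open}
The Green matrix $G$ is the least non negative solution of
\[
G(j,i)=\ind{j=i}+\max_{d\in O_j}\sum_kR(d,k)\,G(k,i).
\]
The network is strongly open if $G$ is finite. We denote by $L$ any number
such that $\sum_jG(j,i)\le L$ for all $i$.
\end{definition}

So $G(j,i)$ is the largest mean number of visits to $i$ by a walker who starts
at $j$ and chooses an output class at each node. Note that $L\ge G(i,i)\ge1$.
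We say that the network \emph{has routing matrix $P$} if $R(d,\cdot)\le
P_{j\cdot}$ for all $j$ and $d\in O_j$, with equality for at least one $d$ in
each $O_j$. Such a network is strongly open when $P$ is transient (its spectral
radius is below $1$), and then $G=(I-P)^{-1}$.

\emph{All networks below are strongly open.} With $W_j=\sum_iG(j,i)$ we have
\begin{equation}\label{W}
(RW)_d\le W_j-1\qquad(d\in O_j).
\end{equation}
Hence a cascade of events started at $j$ has mean length at most $W_j$, and the
total rate of events is finite.

\subsection{Defects and errors}

For $x,y\ge0$ let $D(x\|y)=x\log(x/y)-x+y$, with the usual conventions at $0$.
For vectors and measures we sum over the coordinates. The function $D$ is
homogeneous and jointly convex. Hence it is subadditive and does not increase
when we take marginals. We also use the classical inequalities
\begin{equation}\label{D}
(\sqrt x-\sqrt y)^2\le D(x\|y),\qquad xz\le D(x\|y)+y(e^z-1).
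\end{equation}

Let $p$ be the stationary law of the vector of node states. Let $\nu(e)$ be the
stationary rate of event $e$, and $t_d$ the stationary rate of output $d$.

\begin{definition}[Approximation]\label{approx}
An approximation consists of:
\begin{itemize}
\item rates $u_c>0$, $v_d>0$ and $\lambda_c\ge0$ such that
\begin{equation}\label{flow}
u=\lambda+vR,\qquad \sum_{c\in C_j}u_c=\sum_{d\in O_j}v_d\quad\text{for all }j;
\end{equation}
\item a positive function $\pi_j$ on the states of each node $j$;
\item backward probabilities $q(e)\ge0$, with $\sum_{c,x}q(c,x,d,y)=1$ for all
$d,y$.
\end{itemize}
We require that the cost
\[
k(e)=\log\frac{u_c\,\pi_j(x)\,A(e)}{v_d\,\pi_j(y)\,q(e)}
\]
be bounded above on the events of positive rate. The \emph{defect} of node $j$
is
\[
\epsilon_j=\sum_{e\text{ of }j}\nu(e)k(e)
+\sum_{c\in C_j}\mathbb E\,D(\lambda_c(\xi)\|\lambda_c).
\]
\end{definition}

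The defect may be negative. It involves only the events and external arrivals
of one node, and we will bound it without solving the network.

Let $m_c(\mathbf x)$ be the rate of signals $c$ that find the nodes in state
$\mathbf x$. Let $m_d(\mathbf x)$ be the rate of outputs $d$ that leave them in
state $\mathbf x$. For a set $V$ of nodes, a superscript $V$ denotes the
marginal on $V$. For $j\in V$, let $\nu^V(e,z)$ be the rate at which the event
$e$ of $j$ occurs while $V\setminus\{j\}$ is in state $z$.

\begin{definition}[Error]
The error on $V$ is
\[
g(V)=\sum_{j\in V}\ \sum_{e\text{ of }j}\ \sum_z
D\big(\nu^V(e,z)\,\big\|\,v_d\,q(e)\,p^V(y,z)\big).
\]
We write $g_i=g(\{i\})$.
\end{definition}

For all classes $c,d$ of the network, and for $j\in V$, put
\begin{gather*}
J_c(V)=D(m_c^V\|u_cp^V),\qquad J_d(V)=D(m_d^V\|v_dp^V),\\
\Gamma_j(V)=\sum_{e\text{ of }j}\sum_z
D\big(\nu^V(e,z)\,\big\|\,q(e)\,m_d^V(y,z)\big).
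\end{gather*}
These quantities are non negative and non decreasing in $V$. Since
$\sum_{c,x}q=1$ and $\sum_{c,x}\nu^V=m^V_d$, we have
\begin{equation}\label{chain}
g(V)=\sum_{j\in V}\Big[\Gamma_j(V)+\sum_{d\in O_j}J_d(V)\Big].
\end{equation}
In particular the error controls the flows:
\begin{equation}\label{rates}
\sum_{d\in O_i}\big(\sqrt{t_d}-\sqrt{v_d}\big)^2\le
\sum_{d\in O_i}D(t_d\|v_d)\le\sum_{d\in O_i}J_d(\{i\})\le g_i .
\end{equation}

\subsection{Propagation of the defects}

\begin{theorem}\label{main}
For every approximation of a stationary, strongly open network, and every
node $i$,
\[
g_i\le\sum_j\epsilon_j\,G(j,i).
\]
More generally, let $w\ge0$ be constant on a set $V$ and satisfy
$(Rw)_d\le w_j-\ind{j\in V}$ for all $j$ and all $d\in O_j$. Then
$g(V)\le\sum_jw_j\epsilon_j$.
\end{theorem}

The first statement is the case $V=\{i\}$, $w=G(\cdot,i)$. The proof is given
in Appendix A. No entry of $(I-P)^{-1}$ can be lowered in this bound:

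\begin{property}
For every transient substochastic matrix $P$ and every positive vector
$\epsilon$, some network with routing matrix $P$ has an approximation with
defects $\epsilon$ and errors $g=\epsilon(I-P)^{-1}$.
\end{property}
Proof: Give each node one state, one input class and one output class. Take
$A=q=\pi_j=1$, $\lambda=\epsilon/D(2\|1)$ and $u=v=\lambda(I-P)^{-1}$. Let the
true external rates be $2\lambda$. All costs vanish, so the defects are
$D(2\lambda_j\|\lambda_j)=\epsilon_j$. The errors are
$D(2v_i\|v_i)=v_iD(2\|1)$. \qed

\section{Decomposition into Markov nodes}

In this section all nodes are Markov nodes and the external rates are the
constants $\lambda_c$. A \emph{decomposition} is a positive solution of
(\ref{flow}) of the following kind. When node $j$ is isolated and fed by
Poisson streams of rates $u_c$, it has a positive stationary distribution
$\pi_j$, and its output rates under $\pi_j$ are the $v_d$.

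In isolation, event $e$ has rate $n(e)=u_c\pi_j(x)A(e)$. The \emph{reversed
rate} of class $d$ is
\[
r_d(y)=\frac1{\pi_j(y)}\sum_{c,x}n(c,x,d,y).
\]
Stationarity gives $\sum_{d\in O_j}r_d(y)=\sum_{d\in O_j}v_d$. The node is
\emph{quasi-reversible} if $r_d(y)=v_d$ for all $d,y$. For $s>1$ we define its
\emph{residual}
\[
\mathcal R_j=\sup_y\sum_{d\in O_j}v_d\Big[\Big(\frac{r_d(y)}{v_d}\Big)^s-1\Big].
\]
It is finite and non negative, and it vanishes for a quasi-reversible node.
Finally, let $\gamma_j\ge0$ be a Poincar\'e constant of the isolated node:
\[
\tfrac12\sum_en(e)\,(f(x)-f(y))^2\ge\gamma_j\,\mathrm{Var}_{\pi_j}(f)
\qquad(f\in L^2(\pi_j)).
\]
All these quantities are computed one node at a time.

\begin{theorem}\label{markov}
Consider a decomposition of a stationary, strongly open network. Let $s$ exceed
the spectral radius of $G$, and let $M$ be the row vector
$\mathcal R\sum_{k\ge1}(G/s)^k$.
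\begin{enumerate}
\item For every node $i$,
\[
\sum_{d\in O_i}\big(\sqrt{t_d}-\sqrt{v_d}\big)^2\le M_i,\qquad
\gamma_i\,\TV(p^{\{i\}},\pi_i)^2\le M_i .
\]
\item If every output of the nodes of $V$ leaves the network with probability
at least $\delta>0$, then
\[
\delta\,\min_{i\in V}\gamma_i\;\TV\Big(p^V,\bigotimes_{i\in V}\pi_i\Big)^2
\le\sum_{i\in V}M_i .
\]
\item For $s=2L$ we have $M_i\le\max_j\mathcal R_j$. If moreover
$|r_d(y)/v_d-1|\le\eta\le1/(2L)$ for all $d,y$, and $\sum_{c\in C_j}u_c\le U$
for all $j$, then $M_i\le4L^2\eta^2U$.
\end{enumerate}
\end{theorem}
Proof: Take $q(e)=n(e)/(r_d(y)\pi_j(y))$, with an arbitrary choice when
$r_d(y)=0$. Then $k(e)=\log(r_d(y)/v_d)$, which is bounded above. Apply the
second inequality of (\ref{D}) to $m_d^{\{j\}}(y)$ and $v_dp^{\{j\}}(y)$, with
$z=s\log(r_d(y)/v_d)$. Summing over $d$ and $y$ and using (\ref{rates}), we get
\[
\epsilon_j\le\bar\epsilon_j:=(g_j+\mathcal R_j)/s .
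\]
By Theorem \ref{main}, $g$ is finite and $g\le(g+\mathcal R)G/s$. Iterating
this inequality gives $g\le M$. Therefore
\begin{equation}\label{epsG}
\bar\epsilon\,G\le(M+\mathcal R)G/s=M .
\end{equation}
The bound on the flows follows from (\ref{rates}). Appendix B deduces the two
bounds in total variation from (\ref{epsG}).

For $s=2L$, the column sums of $(G/s)^k$ are at most $2^{-k}$, so
$M_i\le\max_j\mathcal R_j$. For the last claim, use $(1+x)^s\le1+sx+s^2x^2$ for
$|sx|\le1$, with $x=r_d(y)/v_d-1$. The linear terms cancel in $\mathcal R_j$.
\qed

\section{Finite capacities}

Theorem \ref{markov} is not enough for a truncated queue. The reversed rate of
its departures is zero in the full state, so its residual does not tend to zero
as the capacity grows. We return to Theorem \ref{main} and hide a part of the
state.

A \emph{counter} holds $X\in\{0,\dots,B\}$ packets, where $1\le B<\infty$. It
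has one \emph{addition} class and at least one \emph{request} class.
\begin{itemize}
\item An addition stores one packet. If the counter is full, the packet is
rejected.
\item A request $c$ succeeds if $X>0$. It then removes one packet and emits an
output $\hat c$.
\item Additions and failed requests emit a silent output $0$, which is not
routed.
\end{itemize}
The outputs $\hat c$ may be routed to additions or to requests, so a transition
may involve any number of counters. The external rates are constant. We assume
that every input class can occur when the network starts empty.

For counter $j$, let $a_j$ be the rate $u_c$ of its addition class and $b_j$
the sum of the rates $u_c$ of its request classes. The \emph{capped flow
equations} are
\begin{equation}\label{capped}
u=\lambda+vR,\qquad v_{\hat c}=\rho_ju_c,\qquad \rho_j=\min(1,a_j/b_j),
\end{equation}
where $c$ is a request class of $j$, and $v_{\hat c}=0$ if $b_j=0$. They do not
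involve the capacities.

Let $\bar u$ solve the linear system obtained by setting every $\rho_j$ to $1$.
By (\ref{W}), the matrix of this system has spectral radius below $1$. Hence
$\bar u$ dominates both the true input rates and any solution of
(\ref{capped}). We put $N_j=\sum_{c\in C_j}\bar u_c$.

Brouwer's theorem gives a solution of (\ref{capped}) in the box $[0,\bar u]$.
It is positive. Indeed, along a trajectory from the empty state, every signal
is external or comes from a success, and a success needs an earlier request and
an earlier addition. By induction, every class that occurs has $u_c>0$.
Section 5 shows that the solution is unique.

\begin{theorem}\label{finite}
Consider a strongly open network of counters in any stationary regime, and the
solution of (\ref{capped}). Let $o_i$ be the rate of rejected packets at
counter $i$. Then
\begin{equation}\label{fin}
\sum_{c\text{ request of }i}\big(\sqrt{t_{\hat c}}-\sqrt{\rho_iu_c}\big)^2
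+\tfrac12\,o_i\log\frac1{\rho_i}\le\mathcal E_i
\end{equation}
in each of the following cases.
\begin{enumerate}
\item With no assumption on the loads,
\[
\mathcal E_i=\sum_jN_j\,\frac{1+\log(1+B_j)}{B_j}\;G(j,i).
\]
\item If $\rho_j\le\theta<1$, $B_j\ge B\ge2$ and $N_j\le N$ for all $j$,
\[
\mathcal E_i=-2LN\log\big(1-\theta^{(B-1)/(4L)}\big).
\]
\end{enumerate}
In both cases, if $\rho_i<1$, the total variation distance between the law of
$X_i$ and the geometric law $(1-\rho_i)\rho_i^x$ is at most
$(4\sqrt{N_i\mathcal E_i}+o_i)/(b_i-a_i)$.
\end{theorem}

We drop the index of the counter. As its node state we use the following
variable $Z$. From a rejection until the counter is next empty, $Z=*$. At all
other times, $Z=X$. While $Z=*$, the content $X$ is a hidden variable. The
enlarged chain is finite, and by time averaging it has a stationary law that
extends the given one. Let $\kappa$ be the rate at which $Z$ enters $*$. It is
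also the rate at which $Z$ leaves $*$.

We take $A=1$, $\pi=1$ and $v_0=\max(a,b)=a/\rho$, so that (\ref{flow}) holds.
For a parameter $0<\eta<1$, the backward probabilities are as follows.
\[
\begin{array}{l|c|c|c}
\text{event}&\text{change of }Z&\ \text{output}\ &q\\ \hline
\text{success of }c&\ y+1\to y\ \ (1\le y<B),\quad *\to*\ &\hat c&1\\
\text{success of }c&1\to0&\hat c&\ 1-\eta\ \\
\text{success of }c&*\to0&\hat c&\eta\\
\text{addition}&y-1\to y\ \ (1\le y\le B)&0&1\\
\text{addition}&*\to*&0&1-\eta\\
\text{addition}&B\to*&0&\eta\\
\text{failure of }c&0\to0&0&u_c/b
\end{array}
\]
The table lists all possible events. For each output and final state the values
of $q$ sum to $1$, except for $(\hat c,B)$. This pair never occurs, and $q$ is
chosen arbitrarily there.

\begin{lemma}\label{defect}
With these choices,
\[
\epsilon\le-o\log\frac1\rho+2\kappa\log\frac1\eta+N\log\frac1{1-\eta},
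\qquad 2B\kappa\le N .
\]
If $\rho<1$, we also have $\big((B-1)\kappa-o\big)\log(1/\rho)\le g$.
\end{lemma}
Proof: The cost of an event is $\log(u_c/v_d)+\log(1/q)$. The first term is
$\log(1/\rho)$ for a success and $\log\rho$ for an addition. Additions exceed
successes at rate $o$, so these terms contribute $-o\log(1/\rho)$. The events
with $q=\eta$ have total rate $2\kappa$, and those with $q=1-\eta$ have total
rate at most $N$. A failure has cost $\log(b/v_0)\le0$. This proves the first
inequality.

Between two entries into $*$, the content goes from $B$ to $0$ and back to $B$.
This takes at least $2B$ events, so $2B\kappa\le N$.

Let $S(y)$ and $T(y)$ be the rates of successes and of silent outputs that end
with $Z=y$. The stationary mean of $(X-B)\ind{Z=*}$ is constant. This variable
loses $1$ at each success ending in $*$, gains $1$ at each accepted addition in
$*$, and gains $B-1$ at each exit from $*$. All rejections end in $*$. Hence
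\begin{equation}\label{star}
S(*)-T(*)=(B-1)\kappa-o .
\end{equation}
Now let $\rho<1$, so that $v_0=b$. Apply (\ref{D}) in state $*$, with
$z=\log(1/\rho)$ for the outputs $\hat c$ and $z=\log\rho$ for the silent
output. The exponential terms cancel, because
$\rho b(1/\rho-1)+b(\rho-1)=0$. We obtain
\[
(S(*)-T(*))\log(1/\rho)\le\sum_dJ_d\le g,
\]
and (\ref{star}) gives the last claim. \qed

\medskip\noindent
Proof of Theorem \ref{finite}: In case 1, take $\eta_j=1/(1+B_j)$. Lemma
\ref{defect} gives
\[
\epsilon_j\le-o_j\log\frac1{\rho_j}+N_j\frac{1+\log(1+B_j)}{B_j}.
\]
Since $G(i,i)\ge1$, Theorem \ref{main} yields
$g_i+o_i\log(1/\rho_i)\le\mathcal E_i$.

In case 2, take $\eta_j=\rho_j^{(B_j-1)/(4L)}$, and write $\mathcal E$ for the
common value of the $\mathcal E_i$. The last part of Lemma \ref{defect} gives
\[
2\kappa_j\log\frac1{\eta_j}\le\frac1{2L}\Big(g_j+o_j\log\frac1{\rho_j}\Big).
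\]
As $L\ge1$, it follows that
\[
\epsilon_j\le\frac{g_j+\mathcal E}{2L}-\tfrac12o_j\log\frac1{\rho_j}.
\]
By Theorem \ref{main}, the $g_j$ are finite and
\[
g_i+\tfrac12o_i\log\frac1{\rho_i}\le\tfrac12\big(\max_jg_j+\mathcal E\big).
\]
Thus $\max_jg_j\le\mathcal E$, and the left-hand side is at most $\mathcal E$.

In both cases (\ref{fin}) follows from (\ref{rates}). Appendix B deduces the
bound on the law of $X_i$ from $g_i\le\mathcal E_i$. \qed

\section{Numerical algorithm}

To use Theorem \ref{finite} we must solve (\ref{capped}). Convergent methods
are known for networks of positive and negative customers \cite{Four91,MeNe17}.
The sandwich algorithm of \cite{FoQu26} is proved under numerical conditions,
and its authors ask for an extension to automata with Domino synchronizations.
For strongly open networks, the plain iteration on throughputs, of the type
used in \cite{BDM10}, is sufficient.

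In this section each node is a counter or a finite Markov node. Given input
rates $u'\ge0$, let $\Theta(u')$ be the vector of output rates. For a counter it
is given by the capped rule in (\ref{capped}). For a Markov node it is computed
under any stationary law of the isolated node.

\begin{theorem}
Suppose that the network is strongly open, and that $u=\lambda+\Theta(u)R$ has
a positive solution at which the Markov nodes are quasi-reversible in the sense
of Section 3. (For a network of counters this solution always exists.) From
any $u^{(0)}\ge0$, define $u^{(k+1)}=\lambda+\Theta(u^{(k)})R$, and put
\[
\Phi_k=\sum_jW_j\sum_{c\in C_j}D(u^{(k)}_c\|u_c).
\]
Then $\Phi_{k+1}\le(1-1/\max_jW_j)\,\Phi_k$. In particular $u^{(k)}$ converges
geometrically to $u$, and $u$ is the only non negative solution.
\end{theorem}
Proof: Put $v=\Theta(u)$ and ignore the silent outputs of the counters, which
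are not routed. We claim that every node satisfies
\begin{equation}\label{contr}
\sum_{d\in O_j}D(\Theta_d(u')\|v_d)\le\sum_{c\in C_j}D(u'_c\|u_c).
\end{equation}
For a Markov node, apply Theorem \ref{main} and (\ref{rates}) to the isolated
node, with true external rates $u'$ and approximate rates $u$. With the choice
of $q$ made in Section 3, all costs vanish, and we get (\ref{contr}).

For a counter, let $H$ be the relative entropy between the proportions of the
request classes under $u'$ and under $u$ (with $H=0$ if $b'=0$). Put
$h'=\min(a',b')$ and $h=\min(a,b)$. The two sides of (\ref{contr}) are
\[
D(h'\|h)+h'H\qquad\text{and}\qquad D(a'\|a)+D(b'\|b)+b'H .
\]
As $h'\le b'$, it is enough to show that
$D(h'\|h)\le\max(D(a'\|a),D(b'\|b))$. This statement is symmetric in the
letters $a$ and $b$. If $h'\ge h$, we may assume $h=a$, and then
$a\le h'\le a'$. If $h'<h$, we may assume $h'=a'$, and then $a'<h\le a$. In
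both cases $D(h'\|h)\le D(a'\|a)$.

By subadditivity, $\Phi_{k+1}\le\sum_d(RW)_d\,D(\Theta_d(u^{(k)})\|v_d)$. We
conclude with (\ref{W}) and (\ref{contr}). \qed

\section{Examples}

\subsection{The sensor network with finite batteries}

We use the notation of \cite{FoQu26}. Cell $i$ consists of two counters.
\begin{itemize}
\item The battery receives additions at rate $\alpha_i$. Its requests are
leakage (rate $\beta_i$), attempts to send (rate $\mu_i$) and incoming data
packets (rate $\lambda_i$ from outside, plus those sent by other cells).
\item The data queue receives additions at rate $\psi_i$, and one more for each
incoming packet that obtains energy. It receives requests to leave at rate
$\phi_i$, and a request to send for each attempt that obtains energy. A sent
packet goes to the battery of cell $j$ with probability $P_{ij}$.
\end{itemize}
A packet that finds its battery or buffer full is lost. We assume that
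$\alpha_i,\mu_i>0$ and that every cell can be reached from a cell with
$\lambda_j+\psi_j>0$. Classes that never occur are deleted. Equations
(\ref{capped}) become
\[
\omega_i=\min\Big(1,\frac{\alpha_i}{\beta_i+\mu_i+\Lambda_i}\Big),\qquad
\rho_i=\min\Big(1,\frac{\psi_i+\omega_i\Lambda_i}{\phi_i+\omega_i\mu_i}\Big),
\]
with $\Lambda_i=\lambda_i+\sum_j\rho_j\omega_j\mu_jP_{ji}$. This is the system
(C1), (C2) of \cite{FoQu26}.

\begin{corollary}
Assume that $P$ is transient and that all capacities are finite and at least
$B$. Put
\begin{gather*}
\ell=\max_i\sum_j(I-P)^{-1}_{ji},\\
N=\max_i\Big(\alpha_i+\beta_i+\lambda_i+\mu_i+\phi_i+\psi_i
+\sum_j\mu_jP_{ji}\Big).
\end{gather*}
Let $Y_i$ be the stationary charge of battery $i$, and $\sigma_i$ the rate at
which cell $i$ sends data packets. Then, at every cell and for all loads,
\[
\mu_i\big(\sqrt{\Pr(Y_i>0)}-\sqrt{\omega_i}\big)^2\le\mathcal E,\qquad
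\big(\sqrt{\sigma_i}-\sqrt{\mu_i\omega_i\rho_i}\big)^2\le\mathcal E,
\]
where $\mathcal E=2\ell N(1+\log(1+B))/B$. If $B\ge2$ and all $\rho_j,\omega_j$
are at most $\theta<1$, one may take
$\mathcal E=-4\ell N\log(1-\theta^{(B-1)/(8\ell)})$.
\end{corollary}
Proof: Every routed output of a battery goes to the data queue of the same
cell. So $G$ is at most $(I-P)^{-1}_{ji}$ from either counter of cell $j$ to
either counter of cell $i$, and we can take $L=2\ell$. Attempts to send are
Poisson, so they obtain energy at rate $\mu_i\Pr(Y_i>0)$. Now apply Theorem
\ref{finite}. \qed

\medskip
Harvesting may also depend on a finite Markov weather process shared by all the
cells, with means $\alpha_j$. The proof of case 1 of Theorem \ref{finite} is
unchanged, except that $\mathbb E\,D(\alpha_j(\xi)\|\alpha_j)$ is added to the
defect of battery $j$.

\subsection{Distant nodes without product form}

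Consider a decomposition of a network with routing matrix $P$, whose column
sums are at most $1-\delta$. Suppose that every node from which $i$ can be
reached in fewer than $k$ hops is quasi-reversible. The other nodes are
arbitrary Markov nodes. With $s=2/\delta$, the vector $M$ of Theorem
\ref{markov} is
\[
M=\mathcal R\,\big((s-1)I-sP\big)^{-1}
=\frac{\mathcal R}{s-1}\sum_{m\ge0}\Big(\frac{sP}{s-1}\Big)^m .
\]
The column sums of $sP/(s-1)$ are at most $1-1/(s-1)\le1-\delta/2$, and only the
terms $m\ge k$ contribute to $M_i$. Hence
\[
M_i\le(1-\delta/2)^k\max_j\mathcal R_j .
\]
The total influence of the distant nodes thus decays exponentially. This holds
even on trees and expanders, where their number grows exponentially with $k$.

\section{Conclusion}

In a stationary, strongly open network, the error of a product form
approximation is bounded by a linear flow of local defects. This justifies the
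use of the flow equations for large networks with large finite batteries, at
all loads.

Three points remain open. Strong openness is more restrictive than the openness
of \cite{FoQu26}, which allows a stochastic matrix $P$. For nodes with
infinitely many states, we assume that a stationary regime exists and do not
prove it. Finally, we do not know the exact order of the error that is uniform
in the loads. An isolated counter with $a=b=1$ has success rate $B/(B+1)$
instead of $1$, so this order lies between $1/B$ and $\sqrt{\log B/B}$.

\section*{Appendix A: proof of Theorem \ref{main}}

\paragraph{Smoothing.}
A state visited inside a cascade may have probability zero under $p$. Choose a
probability law $\bar m$ that dominates a positive multiple of
$\sum_cm_c+\sum_dm_d$. Fix $0<\zeta<1$, and replace $p$ by
$\hat p=(1-\zeta)p+\zeta\bar m$ in the definitions of $J_c$, $J_d$ and $g$. The
ratios $m_c^U/\hat p^U$ and $m_d^U/\hat p^U$ are now bounded for every set $U$
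of nodes, so all the $J$ are finite. Identity (\ref{chain}) and monotonicity
still hold.

\paragraph{Balance on a set.}
Fix $U$ and follow its state through the successive events of its nodes,
including those inside cascades. On any time interval, the numbers of events
that start from a given state and that end in it differ by at most one. The two
rates are therefore equal. For a bounded function $F$ this gives
\begin{equation}\label{cob}
\sum_{j\in U}\sum_{e,z}\nu^U(e,z)\,[F(x,z)-F(y,z)]=0 .
\end{equation}
Equation (\ref{cob}) also holds for an unbounded $F$, provided that the negative
part of the bracket is summable. To see this, truncate $F$ to $[-n,n]$. The
positive and negative parts of the bracket then have equal sums, and both
increase to their limits as $n\to\infty$.

\paragraph{Entropy inequality.}
We have $\nu^U(e,z)\le A(e)\,m_c^U(x,z)$. Put
$F=\log(\hat p^U/\prod_{j\in U}\pi_j)$. Whenever $\nu^U(e,z)>0$, it follows that
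\begin{equation}\label{point}
\log\frac{\nu^U(e,z)}{v_d\,q(e)\,\hat p^U(y,z)}\le
\log\frac{m_c^U(x,z)}{u_c\,\hat p^U(x,z)}+k(e)+F(x,z)-F(y,z).
\end{equation}
We sum (\ref{point}) against $\nu^U$, over all the nodes of $U$. The negative
part of the left-hand side is summable, because the measure $v_dq\hat p^U$ is
finite. The first two terms on the right are bounded above. So the negative part
of $F(x,z)-F(y,z)$ is summable, and (\ref{cob}) applies. It follows that every
term of (\ref{point}) is summable. In particular the defects are finite.

The linear terms of $D$ agree on the two sides. Indeed, each event has one
input and one output, and $\sum_{C_j}u_c=\sum_{O_j}v_d$. Therefore
\begin{equation}\label{ent}
g(U)\le\sum_{j\in U}\Big[\sum_{c\in C_j}J_c(U)
+\sum_{e\text{ of }j}\nu(e)k(e)\Big].
\end{equation}

\paragraph{Routing.}
Let $f_c(\mathbf x)$ be the rate of external signals $c$ that find the nodes in
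state $\mathbf x$. It is the expectation of $\lambda_c(\xi)$ on the event that
the nodes are in state $\mathbf x$. Routing is independent of the past and
changes no state, so $m_c=f_c+\sum_dm_dR_{dc}$. By (\ref{flow}) and
subadditivity,
\[
J_c(U)\le D(f_c^U\|\lambda_c\hat p^U)+\sum_dR_{dc}\,J_d(U).
\]
By Jensen's inequality and $\hat p\ge(1-\zeta)p$, the first term is at most
\[
\mathbb E\,D(\lambda_c(\xi)\|\lambda_c)
+\mathbb E\lambda_c(\xi)\,\log\frac1{1-\zeta}.
\]
Put $R(d,U)=\sum_{j\in U}R(d,j)$. From (\ref{chain}) and (\ref{ent}) we obtain,
for every set $U$,
\begin{equation}\label{set}
\sum_{j\in U}\Big[\Gamma_j(U)+\sum_{d\in O_j}J_d(U)\Big]
\le\sum_{j\in U}\epsilon'_j+\sum_dR(d,U)\,J_d(U).
\end{equation}
Here $\epsilon_j'$ does not depend on $U$ and tends to $\epsilon_j$ as
$\zeta\to0$. The last sum runs over all the output classes of the network,
including those of the nodes outside $U$.

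\paragraph{Level sets.}
For $\tau\ge0$ let $U_\tau=\{j:w_j>\tau\}$. Fix a class $d$. The function
$\tau\mapsto R(d,U_\tau)$ takes values in $[0,1]$ and has integral $(Rw)_d$.
The function $\tau\mapsto J_d(U_\tau)$ is non increasing. Among all $[0,1]$-valued
functions with a given integral, its integral is therefore largest against the
indicator of an initial interval. Thus
\[
\int_0^\infty R(d,U_\tau)\,J_d(U_\tau)\,d\tau
\le\int_0^{(Rw)_d}J_d(U_\tau)\,d\tau .
\]
We integrate (\ref{set}) for $U=U_\tau$, and move these finite terms to the
left:
\[
\sum_j\Big[\int_0^{w_j}\Gamma_j(U_\tau)\,d\tau
+\sum_{d\in O_j}\int_{(Rw)_d}^{w_j}J_d(U_\tau)\,d\tau\Big]
\le\sum_jw_j\epsilon'_j .
\]
Every term on the left is non negative, since $(Rw)_d\le w_j$. We keep only the
nodes $j\in V$. For these, each interval of integration has length at least $1$.
Moreover $V\subset U_\tau$ for $\tau<w_j$, because $w$ is constant on $V$. By
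monotonicity and (\ref{chain}), the left-hand side is at least $g(V)$, computed
with $\hat p$.

Finally let $\zeta\to0$. The lower semicontinuity of $D$ and Fatou's lemma give
$g(V)\le\sum_jw_j\epsilon_j$ for the law $p$. \qed

\section*{Appendix B: bounds on the distributions}

\paragraph{End of the proof of Theorem \ref{markov}.}
Let $V$ and $w$ be as in Theorem \ref{main}. Put $\pi^V=\bigotimes_{j\in V}\pi_j$
and $f=p^V/\pi^V$. For an event $e$ of $j\in V$, put
$n^V(e,z)=n(e)\pi^{V\setminus\{j\}}(z)$. Define
\[
g'(V)=\sum_{j\in V}\sum_{e,z}D\big(\nu^V(e,z)\,\big\|\,n^V(e,z)f(y,z)\big).
\]
The second arguments of $D$ in $g'(V)$ and in $g(V)$ have the same total mass.
On events of positive rate their ratio is $r_d(y)/v_d$. Hence
$g'(V)=g(V)-\sum_{j\in V}\epsilon_j$. Since $w_j\ge1$ on $V$ and
$\bar\epsilon_j\ge\max(\epsilon_j,0)$, Theorem \ref{main} gives
\[
g'(V)\le\sum_j(w_j-\ind{j\in V})\,\epsilon_j\le\sum_jw_j\bar\epsilon_j .
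\]

For a lower bound, let $\varphi=\min(K,\sqrt{f+\zeta})$ with $K,\zeta>0$. Apply
the second inequality of (\ref{D}) to each term of $g'(V)$, with exponent
$\log(\varphi(x,z)/\varphi(y,z))$. By (\ref{cob}),
\[
g'(V)\ge\sum_{j\in V}\sum_{e,z}n^V(e,z)\,f(y,z)
\Big(1-\frac{\varphi(x,z)}{\varphi(y,z)}\Big).
\]
Let $K\to\infty$ and then $\zeta\to0$. For $\zeta\le1$, the product of $f(y,z)$
and the ratio is at most $f(y,z)+\sqrt{f(y,z)(f(x,z)+1)}$. This is summable,
because for each $j$ both marginals of $n^V$ are the same multiple of $\pi^V$.
By dominated convergence,
\[
g'(V)\ge\tfrac12\sum_{j\in V}\sum_{e,z}n^V(e,z)
\big(\sqrt{f(x,z)}-\sqrt{f(y,z)}\big)^2 .
\]
The Poincar\'e inequality tensorizes, so the right-hand side is at least
$\min_{j\in V}\gamma_j$ times
\[
\mathrm{Var}_{\pi^V}\sqrt f=1-\Big(\sum\sqrt{p^V\pi^V}\Big)^2
\ge\TV(p^V,\pi^V)^2 .
\]

For $V=\{i\}$, take $w=G(\cdot,i)$. Then $\sum_jw_j\bar\epsilon_j\le M_i$ by
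(\ref{epsG}). For statement 2, take
\[
w_j=\frac1\delta\min\Big(1,\sum_{i\in V}G(j,i)\Big).
\]
Both functions in the minimum satisfy $(Rw)_d\le w_j$, so $w$ does too. On $V$
we have $w_j=1/\delta$ and $(Rw)_d\le(1-\delta)/\delta=w_j-1$. By (\ref{epsG}),
$\sum_jw_j\bar\epsilon_j\le\delta^{-1}\sum_{i\in V}M_i$. \qed

\paragraph{End of the proof of Theorem \ref{finite}.}
Fix a counter with $\rho<1$. Write $p$ for the law of $Z$, with $p(y)=0$ for
integers $y>B$. The rates $v_{\hat c}$ sum to $a$, and $v_0=b$. By (\ref{D}),
(\ref{rates}) and the Cauchy--Schwarz inequality,
\[
\|S-ap\|_1+\|T-bp\|_1\le\Delta:=2\sqrt{Ng}.
\]
With (\ref{star}), this gives
\begin{equation}\label{pstar}
(b-a)\,p(*)+(B-1)\kappa\le o+\Delta .
\end{equation}
The balance of the set $\{y+1,\dots,B\}$ gives $T(y+1)=S(y)+\kappa$ for
$1\le y<B$. For the other integers $y\ge0$ we have $T(y+1)=S(y)$. Hence
\[
\sum_{y\ge0}|p(y+1)-\rho\,p(y)|\le\frac{\Delta+(B-1)\kappa}b .
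\]
Solving this recursion yields
\[
\sum_{y\ge0}|p(y)-\rho^yp(0)|\le\frac{\Delta+(B-1)\kappa}{b-a}.
\]
On the integers, the law of $X$ is at $\ell^1$ distance $p(*)$ from $p$. By
(\ref{pstar}), it is thus within $\tau=(2\Delta+o)/(b-a)$ of a multiple of the
geometric law. The mass of this multiple differs from $1$ by at most $\tau$. So
the $\ell^1$ distance to the geometric law is at most $2\tau$, and the total
variation distance is at most $\tau$. \qed

\end{document}
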